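# On the choice of thresholds in the threshold descent method for quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Konnov and Pini proved that, under a triangle inequality and some further conditions, the threshold descent method converges for every sequence of thresholds $\delta_l\searrow0$. We study the moving costs $d(x,y)^p/p$, $p>1$, which violate that inequality. On the class of solvable convex minimization problems in Hadamard spaces, all trajectories converge weakly if and only if the largest relative gaps $1-\delta_{l+1}/\delta_l$, taken one from each dyadic range of thresholds, have a finite sum. Sufficiency extends to a class of convex quasi-equilibrium problems. When the sum is infinite, there are linear problems in $\ell^2$ with trajectories that tend to infinity, or that stay in a compact set and have a prescribed continuum of limit points. For geometric thresholds we find the exact worst-case rates. With quadratic cost and halved thresholds, the worst-case optimality gap after $k$ moves has order $k^{-0.709\ldots}$ instead of $k^{-1}$.

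**Key words:** Quasi-equilibrium problems; threshold descent method; Hadamard spaces; convergence criterion; lower bounds

**MSC:** 90C33, 90C25, 65K05

## 1 Introduction

The threshold descent method (TDM) accepts any feasible move whose net gain exceeds the current threshold $\delta_l$, and lowers the threshold when no such move is left. Konnov [9] introduced it for relative optimization problems, and Bianchi, Konnov and Pini [6] extended it to bifunctions $f(x,y)+\mu(y)-\mu(x)$ on metric spaces. Their Theorem 1 shows, under coercivity, that limit points are solutions. Their Theorem 2 dispenses with coercivity and gives convergence of the whole sequence, but, like its predecessor in [9, Section 4], it needs the triangle inequality for the cost $f$. In these results the thresholds are arbitrary.

We ask how far the second theorem can be extended. It covers the cost $d(x,y)$, but not the costs $d(x,y)^p/p$ with $p>1$, although their triangle inequality fails only by the factor $2^{p-1}$. Costs of this kind are usual in proximal methods and in models of resistance to change [2, 5]. One might expect convexity to replace the triangle inequality, because the proximal point algorithm converges weakly on solvable convex problems in Hilbert and Hadamard spaces, with gap $O(1/k)$ [10, 7, 3].

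It turns out that the answer depends on the thresholds. We give a condition (T) on $\{\delta_l\}$, independent of $p$, with the following properties.

- If (T) holds, then on every solvable convex minimization problem in a Hadamard space every trajectory converges weakly, with gap $O(k^{1-p})$. Convergence is in the metric when the initial level set is compact.
- If (T) fails, each of these conclusions fails for some linear function on a closed convex subset of $\ell^2$.

The thresholds $\exp(-l^a)$, $a>0$, satisfy (T) exactly when $a<1/2$. Geometric thresholds never do, and for them we compute the worst-case exponents exactly. Our examples are infinite-dimensional. They use the freedom that (TDM) leaves in choosing a move, so they concern some trajectory and not all of them.

To our knowledge, neither a criterion of this kind nor these rates were known. Rockafellar's theorem on inexact proximal steps [10] assumes summable errors, whereas (TDM) never compares the chosen move with the best one. The descent theory of [1] assumes a Kurdyka–Łojasiewicz inequality. Konnov [8] obtains the complexity $O(1/\varepsilon)$ with geometric tolerances for a related threshold method, on a bounded polyhedron. In spirit, (T) is akin to Temlyakov's criterion on the weakness parameters of greedy algorithms [12]. Two of our tools are standard: deducing weak convergence from the convergence of distances, as in [3, 10], and building a worst case from prescribed points and subgradients, as in [11].

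Section 2 contains the setting, a three-point inequality and condition (T). Section 3 proves the criterion and the exact rates. Section 4 turns to relative optimization problems.

## 2 The threshold descent method with power costs

**Definition 1.** A complete metric space $(X,d)$ is a *Hadamard space* if any $u,v\in X$ are joined by a geodesic $(y_\lambda)_{\lambda\in[0,1]}$ such that
$$d(x,y_\lambda)^2\le(1-\lambda)d(x,u)^2+\lambda d(x,v)^2-\lambda(1-\lambda)d(u,v)^2\qquad\forall x\in X.\tag{1}$$

Closed convex subsets of Hilbert spaces are examples. Convexity is understood along geodesics.

We use the following facts from [4, Chapter 3]. A bounded sequence $\{z_k\}$ has a unique *asymptotic centre*, the minimizer of $\limsup_k d(z_k,\cdot)$. This point lies in every closed convex set containing a tail of the sequence. The sequence *converges weakly* to $x$ if $x$ is the asymptotic centre of each subsequence. In Hilbert spaces this is the usual notion.

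Throughout, $X$ is a Hadamard space, $p>1$ and $p'=p/(p-1)$. We consider the problem
$$\text{find }x\in D(x):\quad F(x,y)\ge0\quad\forall y\in D(x),\tag{QEP}$$
where
$$F(x,y)=\Phi(x,y)+\tfrac1p\,d(x,y)^p.$$
The assumptions on $\Phi:X\times X\to\mathbb R$ and $D:X\rightrightarrows X$ are:

**(A1)** $\Phi(x,x)=0$ and $\Phi(x,y)\le\Phi(x,z)+\Phi(z,y)$ for all $x,y,z$;

**(A2)** $\Phi(x,\cdot)$ is convex and lower semicontinuous for all $x$;

**(A3)** for some $\bar r>0$, each $D(x)$ contains the closed ball of radius $\bar r$ about $x$.

The *scalar case* is $\Phi(x,y)=\mu(y)-\mu(x)$, with $\mu$ convex and lower semicontinuous. The vector bifunction $\max_i(\mu_i(y)-\mu_i(x))$, formed from finitely many such functions, also satisfies (A1) and (A2).

Fix positive numbers $\delta_1\ge\delta_2\ge\cdots$ tending to zero. A move from $x$ to $y$ is *admissible at stage $l$* if $y\in D(x)$ and $F(x,y)<-\delta_l$.

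**Method (TDM).** Start from $z_0\in X$ with $k=0$ and $l=1$.

*Step 1:* While some move from $z_k$ is admissible at stage $l$, make any such move, call its endpoint $z_{k+1}$, and increase $k$ by one.

*Step 2:* Put $x_l=z_k$, increase $l$ by one, and return to Step 1.

We call $\{z_k\}$ a *trajectory*. A finite trajectory ends at a solution, so only infinite ones need discussion.

Put
$$r_l=(p'\delta_l)^{1/p},\qquad s_l=(p'\delta_l)^{1/p'}=r_l^{\,p-1}.$$
Young's inequality gives $\delta_l+\tau^p/p\ge s_l\tau$ for $\tau\ge0$, with equality at $\tau=r_l$. Hence:

**(M1)** if the move from $x$ to $y$ is admissible at stage $l$, then $-\Phi(x,y)>\max\{\delta_l,\ s_ld(x,y)\}$;

**(M2)** if $y\in D(x)$, $d(x,y)\le r_l$ and $-\Phi(x,y)>s_lr_l$, then that move is admissible at stage $l$.

Given a trajectory, let
$$S_k=\{y:\Phi(z_k,y)\le0\},\qquad S=\bigcap_kS_k.$$
By (A1) and (A2), the sets $S_k$ are closed, convex and decreasing, and $z_k\in S_k$. Thus $S\ne\emptyset$ if $S_0$ is compact. In the scalar case $S$ contains every minimizer of $\mu$.

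For a fixed $w\in S$, write $e(x)=-\Phi(x,w)$. Then
$$e(z_k)\ge0,\qquad e(y)\le e(x)+\Phi(x,y)\quad\forall x,y.\tag{2}$$
Each move of stage $l$ therefore lowers $e$ by more than $\delta_l$. So every stage is finite when $S\neq\emptyset$.

**Lemma 1.** Assume (A1)–(A3). Let $w\in S$, $l<m$ and $r_l\le\bar r$. Put
$$R=d(x_l,w),\quad R'=d(x_m,w),\quad t=\frac{e(x_l)}{s_l},\quad V=\frac{-\Phi(x_l,x_m)}{s_l},\quad q=\frac{s_m}{s_l},\quad\kappa=\sqrt{q^{-2}-1}.$$

i. We have $0\le V\le t\le\max\{R,r_l\}$, and the part of the trajectory from $x_l$ to $x_m$ has length at most $V/q$.

ii. If $V>r_l$, then $t\le R$ and
$$R'^2\le(t-V)^2+\Big(\sqrt{R^2-t^2}+\kappa V\Big)^2.\tag{3}$$

*Proof.* We first show that
$$-\Phi(x_l,y)\le s_l\max\{r_l,d(x_l,y)\}\qquad\forall y\in X.\tag{4}$$
If $d(x_l,y)\le r_l$, this follows from (M2), since no move from $x_l$ is admissible at stage $l$. Otherwise, apply that case to the point at distance $r_l$ from $x_l$ on the geodesic to $y$, and use the convexity of $\Phi(x_l,\cdot)$.

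By (A1) and (M1), $-\Phi(x_l,x_m)$ is at least $s_m$ times the length in question. Together with (2) and (4), this proves i.

Let $V>r_l$. Then $t>r_l$, so $t\le R$. Let $(y_\lambda)$ be the geodesic from $x_m$ to $w$. By convexity,
$$-\Phi(x_l,y_\lambda)/s_l\ge(1-\lambda)V+\lambda t>r_l,$$
so (4) gives $(1-\lambda)V+\lambda t\le d(x_l,y_\lambda)$. Squaring, and using (1) and i, we obtain
$$(1-\lambda)V^2+\lambda t^2-\lambda(1-\lambda)(t-V)^2\le(1-\lambda)\frac{V^2}{q^2}+\lambda R^2-\lambda(1-\lambda)R'^2.$$
For $0<\lambda<1$ this reads
$$R'^2-(t-V)^2\le\frac{\kappa^2V^2}{\lambda}+\frac{R^2-t^2}{1-\lambda}.$$
Taking the infimum over $\lambda$ gives (3). □

We now state the condition on the thresholds. For $l\ge1$ and $j\ge0$ let
$$\gamma_l=1-\frac{\delta_{l+1}}{\delta_l},\qquad I_j=\{l:\ 2^{-j-1}\delta_1<\delta_l\le2^{-j}\delta_1\},\qquad\Gamma_j=\max_{l\in I_j}\gamma_l,$$
with $\Gamma_j=0$ if $I_j$ is empty. The condition is
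$$\sum_{j\ge0}\Gamma_j<\infty.\tag{T}$$

**Proposition 1.** Condition (T) implies $\sum_l\gamma_l^2<\infty$ and $\log(1/\delta_l)=o(\sqrt l)$. If $\{\gamma_l\}$ is nonincreasing, then (T) is equivalent to $\sum_l\gamma_l^2<\infty$.

*Proof.* Under either summability condition, $\gamma_l\le1/4$ for large $l$. For large $j$, the block $I_j$ is then nonempty and its first threshold exceeds $\frac34\,2^{-j}\delta_1$. Thus $\frac38<\prod_{l\in I_j}(1-\gamma_l)<\frac23$, which gives $\frac13\le\sum_{l\in I_j}\gamma_l\le1$.

It follows that $\sum_{l\in I_j}\gamma_l^2\le\Gamma_j$. In the monotone case we also get $\sum_{l\in I_j}\gamma_l^2\ge\Gamma_{j+1}/3$. Finally, the partial sums of the square-summable sequence $-\log(1-\gamma_l)$ are $o(\sqrt l)$, by the Cauchy–Schwarz inequality. □

In particular, $\delta_l=l^{-a}$ satisfies (T) for all $a>0$, while $\delta_l=\exp(-l^a)$ does so exactly for $0<a<1/2$. Without monotonicity, square summability does not imply (T): consider one gap $1/j$ in each block $I_j$, with all other gaps in that block at most $j^{-2}$.

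## 3 Convergence properties for convex quasi-equilibrium problems

### 3.1 Sufficiency of condition (T)

**Theorem 1.** Assume that:

i. (A1)–(A3) hold;

ii. the thresholds satisfy (T);

iii. $\{z_k\}$ is an infinite trajectory with $S\neq\emptyset$.

Then $\{z_k\}$ converges weakly to a solution of (QEP), and it converges in the metric if $S_0$ is compact. Moreover, $-\Phi(z_k,w)=O(k^{1-p})$ for every $w\in S$.

*Proof.* Fix $w\in S$.

*Selection of stages.* For $j\ge1$ put $\varepsilon_j=\Gamma_j+j^{-2}$. Choose $j_0$ with $I_{j_0}\ne\emptyset$ such that, for $j\ge j_0$, we have $\varepsilon_j\le1/10$ and $r_l\le\min\{1,\bar r\}$ on $I_j$. All later blocks are then nonempty.

Let $l_0=\min I_{j_0}$. If $l_i\in I_j$, let $l_{i+1}$ be the least $m>l_i$ such that $m\notin I_j$ or $\delta_m\le(1-j^{-2})\delta_{l_i}$. The set $J_j=\{i:l_i\in I_j\}$ is nonempty. It has at most $j^2$ elements, since $(1-j^{-2})^{j^2}<1/2$.

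Let $R_i,t_i,V_i,q_i,\kappa_i$ be the quantities of Lemma 1 for the pair $(l_i,l_{i+1})$. For $i\in J_j$,
$$q_i\ge\frac{\delta_{l_{i+1}}}{\delta_{l_i}}\ge(1-j^{-2})(1-\Gamma_j)\ge1-\varepsilon_j,\qquad\text{so}\qquad\kappa_i^2\le3\varepsilon_j\le\tfrac12.$$

*Convergence of distances.* If $V_i>r_{l_i}$, then (3) and $V_i\le t_i$ give
$$R_{i+1}^2-R_i^2\le-2t_iV_i+(1+\kappa_i^2)V_i^2+2\kappa_iR_iV_i\le V_i\big(2\kappa_iR_i-t_i/2\big).$$
If $V_i\le r_{l_i}$, then $R_{i+1}\le R_i+2r_{l_i}$ and $t_i\le\max\{1,R_i\}$. With $[a]_+=\max\{a,0\}$, both cases yield
$$R_{i+1}^2-R_i^2+\frac{t_iV_i}4\le\omega_i:=V_i\Big[2\kappa_iR_i-\frac{t_i}4\Big]_++9r_{l_i}\max\{1,R_i\}.\tag{5}$$

Let $M_j=\max\{1,\max_{i\in J_j}R_i\}$. Suppose that the bracket in (5) is positive for some $i\in J_j$, and let $i'$ be the first such index. Then $t_{i'}\le8\sqrt{3\varepsilon_j}\,M_j$. By (2), $\sum_{i\ge i'}s_{l_i}V_i\le s_{l_{i'}}t_{i'}$. The numbers $s_l$ vary by a factor at most $2$ on $I_j$, so
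$$\sum_{i\in J_j,\ i\ge i'}V_i\le16\sqrt{3\varepsilon_j}\,M_j.$$
Each bracket is at most $2\sqrt{3\varepsilon_j}\,M_j$. Whether or not $i'$ exists, we conclude that
$$\sum_{i\in J_j}\omega_i\le\theta_jM_j^2,\qquad\theta_j:=96\varepsilon_j+9j^2\big(p'\delta_12^{-j}\big)^{1/p}.$$
By (T), $\sum_j\theta_j<\infty$.

Let $P_j=\max\{1,R_{\min J_j}\}$. By (5), both $M_j^2$ and $P_{j+1}^2$ are at most $P_j^2+\theta_jM_j^2$. Once $\theta_j<1$, both are therefore at most $P_j^2/(1-\theta_j)$. Hence $\{M_j\}$ is bounded and $\sum_i\omega_i<\infty$.

Now (5) shows that $\{R_i\}$ converges and that $\sum_iV_i^2\le\sum_it_iV_i<\infty$. The trajectory between $x_{l_i}$ and $x_{l_{i+1}}$ has length at most $2V_i$, which tends to zero. Thus $\lim_kd(z_k,w)$ exists, and this holds for every $w\in S$.

*The limit.* Let $\bar x$ be the asymptotic centre of $\{z_k\}$, and let $\tilde x$ be that of a subsequence. Both lie in every $S_k$, hence in $S$. So $\lim_kd(z_k,\bar x)\le\lim_kd(z_k,\tilde x)$, and uniqueness of the centre of the subsequence gives $\tilde x=\bar x$. This is weak convergence.

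A metric limit of a subsequence is its asymptotic centre, and so equals $\bar x$. Therefore $z_k\to\bar x$ when $S_0$ is compact.

For $y\in X$, (A1) and (4) give
$$\Phi(\bar x,y)\ge\Phi(x_l,y)-\Phi(x_l,\bar x)\ge-s_l\max\{r_l,d(x_l,y)\}\to0.$$
Hence $\bar x$ solves (QEP).

*The rate.* Let $k_j$ be the value of $k$ at the end of stage $\min I_j$. By (4), $e(z_{k_j})=O(2^{-j/p'})$. Each move between $k_j$ and $k_{j+1}$ lowers $e$ by more than $2^{-j-2}\delta_1$. Hence $k_{j+1}-k_j=O(2^{j/p})$, and so $k_{j+1}=O(2^{j/p})$. For $k_j\le k\le k_{j+1}$ we obtain $k^{p-1}e(z_k)=O(1)$. □

### 3.2 Necessity of condition (T)

By a *linear problem* we mean the scalar case in which $X\subseteq\ell^2$ is closed and convex, $0\in X$, $D\equiv X$, and $\mu$ is a continuous linear functional that is nonnegative on $X$. Its solutions are exactly the zeros of $\mu$ in $X$. Indeed, if $\mu(x)>0$, then $F(x,(1-\lambda)x)<0$ for small $\lambda>0$.

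Given stages $l_0<l_1<\cdots$, we write
$$a_j=s_{l_j},\qquad b_j=s_{l_j+1},\qquad\tau_j=r_{l_j+1},$$
so that $a_{j+1}\le b_j\le a_j$. The first lemma turns a polygonal line into a trajectory.

**Lemma 2.** Let $y_j,g_j\in\ell^2$ and $e_j>0$, and put $L_j=\|y_{j+1}-y_j\|$. Suppose that
$$\|g_j\|\le a_j,\qquad\langle g_i,y_j\rangle=e_j\quad(i\le j),\tag{6}$$
$$e_j-e_{j+1}\ge b_j(L_j+\tau_j).\tag{7}$$
Then $X=\overline{\rm conv}\{0,y_0,y_1,\dots\}$ and $\mu=\langle g_0,\cdot\rangle$ define a linear problem. It has a trajectory from $y_0$ that moves only at the stages $l_j+1$, where it crosses the segment $[y_j,y_{j+1}]$ in $n_j=\lceil L_j/\tau_j\rceil$ equal moves. The distance from $y_j$ to the solution set is at least $e_j/a_j$.

*Proof.* We have $\mu(y_j)=e_j>0$, so $\mu\ge0$ on $X$. For $j<i$,
$$\langle g_i,y_j\rangle\le e_i+a_i\|y_j-y_i\|\le e_i+\sum_{m=j}^{i-1}b_mL_m\le e_j.$$
Together with (6), this shows that $\langle g_i,\cdot\rangle\le\mu$ on $X$, with equality at $y_i$. Therefore
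$$\mu(y_i)-\mu(y)\le a_i\|y_i-y\|\qquad\forall y\in X.$$
This proves the last assertion. By (M1), it also shows that no move from $y_i$ is admissible at any stage $l\le l_i$.

Each of the $n_j$ moves along $[y_j,y_{j+1}]$ has length at most $\tau_j$. Since $n_j\tau_j<L_j+\tau_j$, (7) shows that each lowers $\mu$ by more than $b_j\tau_j$. By (M2), these moves are admissible at stage $l_j+1$. □

The next lemma joins a sequence of planes along common lines, tilting each into a new dimension. It lets us prescribe the geometry of every stage separately.

**Lemma 3.** Suppose that $\lambda_j:=a_{j+1}/a_j<1$. Given $t_j>0$ and $h_j\ge0$, put
$$\eta_j=\sqrt{h_{j+1}^2+(1-\lambda_j^2)t_{j+1}^2}.$$
There are orthonormal pairs $(u_j,v_j)$ and points $y_j$ in $\ell^2$ such that
$$y_j=t_ju_j+h_jv_j,\qquad y_{j+1}=\lambda_jt_{j+1}u_j+\eta_jv_j,\tag{8}$$
and (6) holds with $g_j=a_ju_j$ and $e_j=a_jt_j$.

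*Proof.* Let $E_0,E_1,\dots$ be an orthonormal basis, and take $(u_0,v_0)=(E_0,E_1)$. Suppose that $u_j,v_j$ have been chosen in the span of $E_0,\dots,E_{j+1}$. Abbreviate $\lambda=\lambda_j$, $\eta=\eta_j$, $t=t_{j+1}$ and $h=h_{j+1}$. Put $R=\sqrt{t^2+h^2}=\sqrt{\lambda^2t^2+\eta^2}$ and $\chi=\lambda h/\eta\in[0,1)$. Define
$$\xi=\frac{\lambda tu_j+\eta v_j}R,\qquad\zeta=\chi\,\frac{\eta u_j-\lambda tv_j}R+\sqrt{1-\chi^2}\,E_{j+2},$$
$$u_{j+1}=\frac{t\xi+h\zeta}R,\qquad v_{j+1}=\frac{h\xi-t\zeta}R.$$
Both pairs are orthonormal, and $tu_{j+1}+hv_{j+1}=R\xi$. This gives (8).

Let $\Pi_j$ be the span of $u_j,v_j$. Since $\langle u_j,\xi\rangle=\lambda t/R$ and $\langle u_j,\zeta\rangle=\lambda h/R$, the projection of $u_j$ onto $\Pi_{j+1}$ is $\lambda u_{j+1}$. That is, $g_j-g_{j+1}\perp\Pi_{j+1}$.

If $i\le j$ and $g_i-g_j\perp\Pi_j$, then $g_i-g_j$ is also orthogonal to $E_{j+2}$, hence to $\Pi_{j+1}$. By induction, $g_i-g_j\perp\Pi_j$ whenever $i\le j$. Thus $\langle g_i,y_j\rangle=\langle g_j,y_j\rangle=a_jt_j$. □

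**Theorem 2.** Let $p>1$, and suppose that the thresholds do not satisfy (T).

i. For every nonempty compact connected set $K\subset\ell^2$, there are a linear problem with $X$ compact and a trajectory for which the limit points of $\{x_l\}$ form an isometric copy of $K$.

ii. There are a linear problem and a trajectory with $\|z_k\|\to\infty$ and $\limsup_kk^{p-1}\mu(z_k)=\infty$.

*Proof.* Pick a maximizer of $\gamma_l$ in each nonempty block. Fix an integer $N\ge p'+1$, and keep one residue class of block numbers modulo $N$ over which $\sum\Gamma_j$ diverges. This gives stages $l_0<l_1<\cdots$ with $a_{j+1}\le a_j/2$ and $\sum_j\gamma_{l_j}=\infty$.

Put $\sigma_j=(1-b_j/a_j)^{1/2}$. Since $\sigma_j^2\ge\gamma_{l_j}/p'$, we have $\sum_j\sigma_j^2=\infty$. Also $\sum_j\sqrt{\tau_j}<\infty$, because $\tau_j\le a_j^{1/(p-1)}$. After deleting the indices with $\sigma_j^2<\sqrt{\tau_j}$ and renumbering, we may therefore assume that $\sigma_j^2\ge\sqrt{\tau_j}$ for all $j$. Let
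$$W_j=\frac{\sigma_j}{\sigma_0^2+\dots+\sigma_j^2}+2\sqrt{\tau_j}.$$
By the Abel–Dini theorem, $\sum_jW_j^2<\infty$ and $\sum_j\sigma_jW_j=\infty$.

In both parts we choose numbers $V_j\ge W_j$ and put
$$t_j=\sum_{i\ge j}\frac{a_i}{a_j}V_i\le\sum_{i\ge j}2^{j-i}V_i,\qquad e_j=a_jt_j.\tag{9}$$
Then $\lambda_jt_{j+1}=t_j-V_j$ and $e_j-e_{j+1}=a_jV_j$. Condition (7) holds whenever
$$L_j^2\le(1+\sigma_j^2)V_j^2.\tag{10}$$
Indeed, (10) gives $L_j\le(1+\sigma_j^2/2)V_j$, and $\tau_j\le\sigma_j^2V_j/2$. So $b_j(L_j+\tau_j)\le a_j(1-\sigma_j^2)(1+\sigma_j^2)V_j\le a_jV_j$.

*Part i.* Take $V_j=W_j$. By (9), $\sum_jt_j^2<\infty$. Apply Lemma 3 with $h_j^2=\sum_{i\ge j}(1-\lambda_i^2)t_{i+1}^2$. Then $\eta_j=h_j$, so $\|y_{j+1}-y_j\|=V_j$. Moreover $y_j\to0$.

Since $K$ is compact and connected, for each $m\ge1$ there is a finite $1/m$-dense chain in $K$, with links of length at most $1/m$, that starts and ends at a fixed point. Concatenate these chains and interpolate linearly, using one unit of time per link. We get a $1$-Lipschitz map $\psi:[0,\infty)\to\ell^2$ whose distance from $K$ tends to zero and whose limit set at infinity is $K$.

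Put $\pi_j=\psi\big(\sum_{i<j}\sigma_iV_i\big)$. The increments $\sigma_jV_j$ tend to zero and have infinite sum. Hence $\{\pi_j\}$ is relatively compact and has limit set $K$.

In $\ell^2\times\ell^2\cong\ell^2$, the points $(y_j,\pi_j)$ and the vectors $(g_j,0)$ satisfy (6) and (10). Lemma 2 gives a trajectory for which $\{x_l\}$ has limit set $\{0\}\times K$. The set $X$ is compact, being the closed convex hull of a relatively compact set.

*Part ii.* Choose $j_1<j_2<\cdots$ with $\sum_{i<j_m}\sigma_iW_i\ge m^4$. Let $V_{j_m}=W_{j_m}+m$, and let $V_j=W_j$ for all other $j$.

If $j_m$ is the first chosen index with $j_m\ge j$, the added terms contribute at most $2^{j-j_m}(2m+2)$ to $t_j$. Hence $\sum_{j\le j_m}t_j^2\le Cm^3$ for some constant $C$. For $j_m\le j\le j_{m+1}$ it follows that
$$Q_j:=\sum_{i<j}\big(2\sigma_iV_i-t_{i+1}^2\big)\ge2m^4-C(m+1)^3.$$
Thus $Q_j\to\infty$. Choose $h_0>0$ with $h_0^2+Q_j\ge1$ for all $j\ge0$, and define $h_{j+1}\ge 0$ by
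$$h_{j+1}^2=(h_j+\sigma_jV_j)^2-(1-\lambda_j^2)t_{j+1}^2.$$
If $h_j\ge1$, the right side is at least $h_j^2+2\sigma_jV_j-t_{j+1}^2$. By induction, the sequence is well defined and $h_j^2\ge h_0^2+Q_j\ge1$.

In Lemma 3 we now have $\eta_j=h_j+\sigma_jV_j$. So (10) holds with equality, and Lemma 2 applies. By (8), every point of $[y_j,y_{j+1}]$ has norm at least $h_j$. Therefore $\|z_k\|\to\infty$.

Finally, let $j=j_m$ with $m$ large, and let $z_k$ be the point reached after $\lfloor n_j/2\rfloor$ moves of stage $l_j+1$. Then
$$k\ge\frac{n_j}3\ge\frac m{3\tau_j},\qquad\mu(z_k)\ge\frac{a_jV_j}2\ge\frac{m\,\tau_j^{p-1}}2.$$
Hence $k^{p-1}\mu(z_k)\ge3^{1-p}m^p/2$, which is unbounded. □

Theorems 1 and 2 together give the criterion.

**Corollary 1.** For any $p>1$ and any sequence of thresholds, the following are equivalent:

a. condition (T) holds;

b. on every Hadamard space, under (A1)–(A3), every infinite trajectory with $S\ne\emptyset$ converges weakly to a solution;

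c. for every linear problem with $X$ compact, every sequence $\{x_l\}$ produced by (TDM) converges;

d. every trajectory of every linear problem is bounded;

e. every infinite trajectory of every linear problem satisfies $\mu(z_k)=O(k^{1-p})$.

**Remark 1.** With $f=d^p/p$, a linear problem satisfies every hypothesis of [6, Theorem 2] except the triangle inequality: take $\theta(t)=t^p/p$ and $g=0$ there. If $X$ is compact, it satisfies every hypothesis of [6, Theorem 1].

So the conclusion of [6, Theorem 1] cannot be strengthened to convergence, even for linear $\mu$. Nor can the triangle inequality in [6, Theorem 2] be relaxed to $f(x,y)\le(1+\epsilon)(f(x,z)+f(z,y))$, for any $\epsilon>0$.

By Proposition 1, thresholds that guarantee convergence need more than any constant multiple of $\log^2(1/\varepsilon)$ stages to fall below $\varepsilon$, as $\varepsilon\to0$.

The curvature condition (1) cannot be omitted from Theorem 1.

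**Example 1.** In $\ell^1$, no sequence of thresholds guarantees boundedness. Choose stages with $a_{j+1}\le a_j/2$, $b_j<a_j$ and $\tau_j\le1$. Let $L_j\in[1,2]$ be an integer multiple of $\tau_j$, and put $e_j=\sum_{i\ge j}a_iL_i\le4a_j$. Define
$$y_j=(4,L_0,\dots,L_{j-1},0,\dots),\qquad g_j=(e_j/4,\underbrace{0,\dots,0}_{j},-a_j,-a_{j+1},\dots).$$
Then $\|g_j\|_\infty\le a_j$ and $\langle g_i,y_j\rangle=\min\{e_i,e_j\}$. Define $X$ and $\mu$ as in Lemma 2, so that $0$ is a solution. As in that lemma, no move from $y_j$ is admissible before stage $l_j+1$. At that stage, each move of length $\tau_j$ along $[y_j,y_{j+1}]$ lowers $\mu$ by $a_j\tau_j>b_j\tau_j$ and is admissible. The resulting trajectory tends to infinity.

### 3.3 Geometric thresholds

Let $\delta_l=\nu^{l-1}\delta_1$ with $0<\nu<1$, and put
$$q=\nu^{1/p'},\qquad\beta=\frac{1+q^2}2,\qquad\rho=\frac\beta q,\qquad\alpha=\frac{\log(1/\beta)}{\log(\beta/\nu)}.$$
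Since $\nu<q<\beta<1$, we have $\rho>1$ and $0<\alpha<p-1$. Let $N_l$ denote the number of moves in the first $l$ stages.

**Theorem 3.** For these thresholds the following hold.

i. In the scalar case, if (A3) holds and $\mu$ has a minimizer $w$, every infinite trajectory satisfies
$$d(x_l,w)=O(\rho^l),\qquad\mu(x_l)-\mu(w)=O(\beta^l),\qquad N_l=O\big((\beta/\nu)^l\big),\qquad\mu(z_k)-\mu(w)=O(k^{-\alpha}).$$

ii. There are a linear problem, with solution set $X^*$, a trajectory and a constant $c>0$ such that, for all large $l$ and $k$,
$$\operatorname{dist}(x_l,X^*)\ge c\rho^l,\qquad\mu(x_l)\ge c\beta^l,\qquad N_l\ge c(\beta/\nu)^l,\qquad\mu(z_k)\ge ck^{-\alpha}.$$

*Proof.* Put $\sigma=\sqrt{1-q^2}$ and $\kappa=\sigma/q$.

*Part i.* Let $l$ be so large that $r_l\le\min\{1,\bar r\}$, and use Lemma 1 with $m=l+1$. Put
$$h=\sqrt{[R^2-t^2]_+},\qquad B=B_l=\max\{1,\ h+\kappa t\}.$$
Primes denote the same quantities at $l+1$. In the scalar case $t-V=qt'$. We claim that
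$$R'^2\le(t-V)^2+(h+\kappa V)^2+CB,\tag{11}$$
with $C$ depending only on $q$. For $V>r_l$ this follows from (3). For $V\le r_l\le1$ it follows from the inequalities
$$R'\le R+1/q,\qquad R^2\le h^2+(t-V)^2+2t,\qquad\max\{R,t\}\le(1+1/\kappa)B.$$

Now $0\le h+\kappa V\le B-\sigma t'$. So (11) gives $R'^2-t'^2\le B^2-2\sigma Bt'+CB$. Since $t'\le\max\{R',1\}$, we also have $h'^2\le R'^2-t'^2+1$. By the arithmetic–geometric mean inequality,
$$h'\le\frac{h'^2}{2qB}+\frac{qB}2\le\rho B-\kappa t'+\frac{C+1}{2q}.$$
Thus $B_{l+1}\le\rho B_l+(C+1)/(2q)$, and $B_l=O(\rho^l)$.

The first two estimates follow, because $\mu(x_l)-\mu(w)=s_lt$ and $s_l=O(q^l)$. Stage $l+1$ has at most $(\mu(x_l)-\mu(w))/\delta_{l+1}$ moves, which gives the third. For $N_l\le k\le N_{l+1}$, the gap at $z_k$ is $O(\beta^l)$ and $k=O((\beta/\nu)^l)$. This gives the fourth.

*Part ii.* Take $l_j=j+1$, so that $\lambda_j=q$ and $b_j=qa_j$. Apply Lemma 3 with
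$$t_j=\sigma\Lambda\rho^j,\qquad h_j=2q\Lambda\rho^j+A\tau_j,$$
where
$$\omega=\frac{4q}{\sqrt{16q^2+\sigma^4}}<1,\qquad A=\frac2{\sigma(1-\omega)},$$
and $\Lambda$ is so large that $A\tau_0\le\Lambda\min\{2q,\ \kappa\sigma^3/2\}$. By (8), $L_j^2=V_j^2+H_j^2$, where
$$V_j=t_j-qt_{j+1}=\tfrac12\sigma^3\Lambda\rho^j,\qquad H_j=\eta_j-h_j.$$

Without the terms $A\tau_j$, we would have $\eta_j=(1+q^2)\Lambda\rho^{j+1}$, and hence $H_j=\kappa V_j$. The derivative of $\eta_j$ with respect to $h_{j+1}$ lies in $[0,\omega]$ as long as $0\le h_{j+1}\le4q\Lambda\rho^{j+1}$. Since $\tau_{j+1}\le\tau_j$, restoring those terms gives
$$0\le\kappa V_j-A\tau_j\le H_j\le\kappa V_j-(1-\omega)A\tau_j.$$
Consequently
$$L_j^2\le V_j^2+\kappa V_jH_j\le\frac{V_j^2}{q^2}-\frac{2V_j\tau_j}q,$$
and so $L_j\le V_j/q-\tau_j$. This is (7), because $e_j-e_{j+1}=a_jV_j$.

Lemma 2 now yields a trajectory with $x_{j+1}=y_j$. It satisfies
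$$\operatorname{dist}(y_j,X^*)\ge t_j,\qquad\mu(y_j)=a_jt_j,\qquad n_j\ge V_j/\tau_j.$$
The numbers $a_j$ and $\tau_j$ are constant multiples of $q^j$ and $(\nu/q)^j$, respectively. This proves the first three bounds. For $N_l\le k\le N_{l+1}$ we have $\mu(z_k)\ge c\beta^{l+1}$ and $k\ge c(\beta/\nu)^l$, which proves the fourth after decreasing $c$. □

**Example 2.** For the quadratic cost, $\beta=(1+\nu)/2$. If the threshold is halved at each stage, the worst-case gap has order $(3/4)^l$ and the number of moves has order $(3/2)^l$. Thus
$$\alpha=\frac{\log(4/3)}{\log(3/2)}=0.709\ldots$$
Meanwhile the distance from the solution set grows like $(9/8)^{l/2}$.

## 4 Application to relative optimization problems

In the model of [9] and [6, Section 4], $\varphi(x,y)$ is the utility of the state $y$ as estimated at $x$, $c(x,y)$ is the expense of moving, and $D(x)$ is a trust region. The problem is (QEP) with
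$$F(x,y)=c(x,y)+\varphi(x,x)-\varphi(x,y).$$

**Corollary 2.** Let $X$ be a Hadamard space and $c=d^p/p$ with $p>1$. Assume that:

i. $\varphi(x,y)+\varphi(y,z)\le\varphi(x,z)+\varphi(y,y)$ for all $x,y,z$;

ii. $\varphi(x,\cdot)$ is concave and upper semicontinuous for all $x$;

iii. the set $\{y:\varphi(z_0,y)\ge\varphi(z_0,z_0)\}$ is compact;

iv. $D$ satisfies (A3).

If (T) holds, every trajectory from $z_0$ ends at, or converges to, a solution. If (T) fails, there are data satisfying i–iv, with exact linear utilities, and a trajectory that does not converge.

*Proof.* For $\Phi(x,y)=\varphi(x,x)-\varphi(x,y)$, assumptions i and ii give (A1) and (A2), and iii says that $S_0$ is compact. So Theorem 1 applies. For the converse, use Theorem 2.i with $K$ a nondegenerate segment and $\varphi(x,y)=-\mu(y)$. □

Assumption i is the first hypothesis of [6, Theorem 5]. We finish with the case in which moving is free and is limited only by the trust region.

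**Corollary 3.** Let $c=0$ and $\varphi(x,y)=-\mu(y)$, with $\mu$ convex and lower semicontinuous. Let $D(x)$ be the closed unit ball of $X$ about $x$, also in the definition of a linear problem. Then, for $\delta_l=\nu^{l-1}\delta_1$, both parts of Theorem 3 hold with $q=\nu$.

*Proof.* Properties (M1) and (M2) hold with $s_l=\delta_l$ and $r_l=\bar r=1$. Lemmas 1 and 2 use the cost only through these properties, and the moves in Lemma 2 have length at most $1$. The solutions of a linear problem are still the zeros of $\mu$. The proof of Theorem 3 therefore applies unchanged. □

With halved thresholds, the worst-case number of moves made before (TDM) certifies $F(x_l,\cdot)\ge-\varepsilon$ on $D(x_l)$ thus has the exact order $\varepsilon^{-\log_2(5/4)}$.
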